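# The Algebra of Losses is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper losses can be built from simpler ones by direct and inverse sums of their superprediction sets. We determine which losses have short constructions of this kind. Start from constant losses and use three operations: weighted Minkowski sum, convex hull of the union, and intersection. A family of $n$-class losses can be reached to accuracy $\varepsilon$ by expressions of length $\mathrm{poly}(n,\log(1/\varepsilon))$ if and only if its Bayes risks are computable in polynomial space, with advice. No auxiliary classes are used, and the remaining operations of the algebra add nothing.

If every intersection acts pointwise on Bayes risks, the expression can be evaluated efficiently. At inverse polynomial accuracy, such expressions give exactly the $[0,1]$-valued losses whose Bayes risks have polynomial size circuits. Both results rest on the fact that intersection can replace subtraction: the concave envelope of any ReLU network is the Bayes risk of an expression with proportionally many gates.

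**Keywords:** proper losses, superprediction sets, direct and inverse sums, Minkowski difference, concave envelopes, input-convex networks, extended formulations, polynomial space.

## 1. Introduction

Designing a proper loss for two classes amounts to choosing a weight function on an interval (Schervish, 1989). For more classes there is no comparable recipe, because the extreme convex functions of two variables are already dense among all convex functions (Johansen, 1974).

Williamson (2014) proposed an algebraic substitute. A loss is identified with its superprediction set, and new losses are made from old by direct and inverse sums of sets. Whatever is built this way is convex, so properness never has to be checked. He asked for as rich a family of operations as possible, and Williamson and Cranko (2023) enlarged the family further.

This leaves open what the algebra can build. Density is not the issue, since convex hulls of finitely many points approximate every bounded loss. However, the number of points is typically exponential in the number of classes. A language for designing losses should give a *short* description of any loss one could use.

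This paper shows that the algebra does so, and identifies its exact limit. Figure 1 lists the results.

| Intersections allowed | Losses with short expressions | Where |
|---|---|---|
| None, or bounded nesting | Only those with small linear programs, which excludes matching | Proposition 9 |
| Those acting pointwise on Bayes risks | Those whose Bayes risk is a small concave ReLU network (no error) | Corollary 2 |
| The same | Polynomial time (error $1/\mathrm{poly}$) | Theorem 3 |
| All | Polynomial space (error $2^{-\mathrm{poly}}$) | Theorem 4 |

*Figure 1: The power of the algebra of losses. The last three rows are equivalences. Complexity classes are non-uniform.*

The operations go back to Seeger (1990), and Gardner et al. (2013) characterised such operations by their symmetries. That work concerns single operations rather than their compositions.

Compositions of direct sums are, up to sign, the input-convex networks of Amos et al. (2017). Hertrich and Loho (2024) showed that these need exponential size for maximum weight matching, and Gagneux et al. (2025) studied convex ReLU networks that are not input-convex. Networks with subtraction are much stronger. They approximate efficiently computable Lipschitz functions (Fearnley et al., 2023), and a recent preprint (arXiv:2612.21167) uses them to write tractable polytopes as Minkowski differences of polytopes with small linear programs. But subtraction forfeits the guarantee of convexity, which is the purpose of the algebra.

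Our three operations also form the Bellman equations of multi-objective stochastic games, for which Chen et al. (2013) proved PSPACE-hardness. Hardness says that some constructible set is complicated. We show that every set computable in polynomial space is constructible, in its own dimension.

We fix notation in §2 and define expressions in §3. Section 4 shows how to subtract. Sections 5 and 6 characterise polynomial time and polynomial space, and §7 discusses what remains open. Appendix A treats the matching loss. The longer proofs are in Appendix B.

## 2. Preliminaries

Background on convexity can be found in Rockafellar (1970) and Schneider (2014). Let $n\ge2$, let $\Delta^n\subset\mathbb R^n_+$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector.

A *superprediction set* is a nonempty closed convex set $S\subset\mathbb R^n$ that is bounded below and satisfies $S+\mathbb R^n_+=S$. Its *Bayes risk* is the concave support function
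$$\sigma_S(p):=\inf_{x\in S}\langle p,x\rangle,\qquad p\in\mathbb R^n_+.$$
Supergradients of $\sigma_S$ form a proper loss, and we also call $S$ itself a loss. It is *$[0,1]$-valued* if $S=K+\mathbb R^n_+$ with $K\subset[0,1]^n$. Two sets $X$ and $S$ are *$\varepsilon$-close* if $|\sigma_X-\sigma_S|\le\varepsilon$ on $\Delta^n$. Equivalently, $X+\varepsilon\mathbf 1\subset S$ and $S+\varepsilon\mathbf 1\subset X$.

For $u:\Delta^n\to\mathbb R$ let
$$\mathcal S(u):=\{x\in\mathbb R^n:\langle p,x\rangle\ge u(p)\ \ \forall p\in\Delta^n\}.$$
Then $\mathcal S(\sigma_S)=S$. If $u$ is continuous, the Bayes risk of $\mathcal S(u)$ is $\operatorname{cav}u$, the least concave majorant of $u$. If $D$ is concave, then so is $\langle\cdot,x\rangle+D$, and therefore
$$\mathcal S(u-D)=\mathcal S(\operatorname{cav}u-D).\tag{1}$$

A *network* is a finite list of functions on $\Delta^n$, called gates. Each is a rational linear function, a rational linear combination of two earlier gates, or the minimum of two earlier gates. The network computes its last gate. Constants are linear on $\Delta^n$ and coefficients may be negative, so networks compute the same functions as rational ReLU networks. They simulate Boolean circuits on $0/1$ values using $\min(a,b)$ and $1-a$. The *length* of a network, or of any other finite object, is the number of bits in its description.

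We also need a discrete version of $\mathcal S$. Let $G_N:=\{z\in\mathbb Z^n_+:\sum_iz_i=N\}$. For $f:G_N\to\mathbb R$ put
$$\mathcal S_N(f):=\{x:\langle z/N,x\rangle\ge f(z)\ \ \forall z\in G_N\}.$$
By linear programming duality,
$$\sigma_{\mathcal S_N(f)}(p)=\max\{\mathbb Ef(Z):Z\text{ random in }G_N,\ \mathbb EZ=Np\},\qquad p\in\Delta^n.\tag{2}$$
We write $\operatorname{cav}_Nf(z):=\sigma_{\mathcal S_N(f)}(z/N)$.

As usual for real functions (Ko, 1991), computing a Bayes risk means approximating it from a rounded argument. A *table of accuracy $\varepsilon$* for $S$ is a function $f$ on some $G_N$, with values written in fixed-point binary, such that
$$|f(z)-\sigma_S(p)|\le\varepsilon\quad\text{whenever }z\in G_N,\ p\in\Delta^n,\ \|z-Np\|_\infty\le1.\tag{3}$$

## 3. Expressions

An *atom* is a constant loss $[c]:=c+\mathbb R^n_+$ with $c\in\mathbb Q^n$. We use the convention $0A:=\mathbb R^n_+$. For a rational convex polygon $\Lambda\subset\mathbb R^2_+$, possibly a point or a segment, the *direct* and *inverse sums* are
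$$A\oplus_\Lambda B:=\bigcup_{\lambda\in\Lambda}(\lambda_1A+\lambda_2B),\qquad A\,\square_\Lambda\,B:=\bigcup_{\lambda\in\Lambda}(\lambda_1A\cap\lambda_2B).$$
These are the operations of Williamson (2014, §6), written for losses and indexed by the set of weights.

An *expression* is a finite list of subsets of $\mathbb R^n$, again called gates. Each is an atom, or a direct or inverse sum of two earlier gates. Gates may be reused. We identify an expression with its last gate.

An expression is *basic* if it uses only the following operations, where $\alpha,\beta\ge0$:

| Operation | Bayes risk |
|---|---|
| $\alpha A+\beta B$ | $\alpha\sigma_A+\beta\sigma_B$ |
| $A\vee B:=\operatorname{co}(A\cup B)$ | $\min(\sigma_A,\sigma_B)$ |
| $A\cap B$ | $\operatorname{cav}\max(\sigma_A,\sigma_B)$ |

The first two are direct sums. The third is an inverse sum, and is what $\vee$ becomes on passing to inverse losses.

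A basic expression is *direct* if it has no intersections. It is *flush* if each of its intersections satisfies $\sigma_{A\cap B}=\max(\sigma_A,\sigma_B)$.

The Bayes risk of a flush expression can be evaluated in one pass through the gates. So can the loss. At each gate, record the linear function that agrees with it near $p+(\delta,\delta^2,\dots,\delta^n)$ for infinitesimal $\delta>0$, making comparisons lexicographically. The result is the gradient of a linear piece adjacent to $p$, and hence a supergradient.

Allowing atoms with negative entries is only a convenience. In a basic expression, shift each atom by a multiple of $\mathbf 1$ to make it positive, and equalise the shifts before each $\vee$ or $\cap$ by adding a further atom. The final loss changes by a constant, which affects no regret.

## 4. Subtraction

Every operation in the algebra is monotone in its arguments, so the algebra seems unable to subtract one Bayes risk from another. Subtraction corresponds to the Minkowski difference
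$$X\div Y:=\{x:x+Y\subset X\}=\mathcal S(\sigma_X-\sigma_Y).$$
The classical rule $X\div(A\vee B)=(X\div A)\cap(X\div B)$ turns one subtraction into two, and applying it recursively can take exponentially many steps. We use instead
$$X\div(A\vee B)=\big((X+A)\cap(X+B)\big)\div(A+B).\tag{4}$$
Only one subtraction is then pending at any time. It can be passed backwards through an expression, much as derivatives are in the theorem of Baur and Strassen (1983).

**Proposition 1** *Let $X$ be an expression and $u$ a network with $s$ gates. Then $\mathcal S(\sigma_X+u)$ is obtained from $X$ by $O(s)$ further basic gates, whose atoms and coefficients have length polynomial in the length of $u$. If $\sigma_X+u$ is concave, all the new intersections are flush.*

**Proof** First write each gate of $u$ as a difference $g-h$ of Bayes risks of direct expressions. This step is standard (Zhang et al., 2018). Linear combinations are split according to the signs of their coefficients, and
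$$\min(g-h,\,g'-h')=\min(g+h',\,g'+h)-(h+h').$$
We obtain a direct expression $Y_1,\dots,Y_r$ with $r=O(s)$, two of whose gates $Y',Y$ satisfy $u=\sigma_{Y'}-\sigma_Y$.

For $j=r,\dots,0$ we construct a gate $Z_j$ and a nonnegative combination $D_j$ of $\sigma_{Y_1},\dots,\sigma_{Y_j}$ such that
$$\mathcal S(\sigma_X+u)=\mathcal S(\sigma_{Z_j}-D_j).\tag{5}$$
Begin with $Z_r=X+Y'$ and $D_r=\sigma_Y$. At step $j$, remove the term $c\,\sigma_{Y_j}$ from $D_j$ and proceed as follows to obtain $Z_{j-1}$ and $D_{j-1}$.

- If $Y_j=[a]$, set $Z_{j-1}=Z_j+c[-a]$.
- If $Y_j=\alpha Y_k+\beta Y_l$, set $Z_{j-1}=Z_j$ and add $c\alpha\sigma_{Y_k}+c\beta\sigma_{Y_l}$ to the combination.
- If $Y_j=Y_k\vee Y_l$, set $Z_{j-1}=(Z_j+cY_k)\cap(Z_j+cY_l)$ and add $c\sigma_{Y_k}+c\sigma_{Y_l}$ to the combination.

In the first two cases $\sigma_{Z_j}-D_j$ is unchanged. In the third, the identity $-\min(a,b)=\max(a,b)-a-b$ gives
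$$\sigma_{Z_j}-D_j=w-D_{j-1},\qquad w:=\max(\sigma_{Z_j+cY_k},\,\sigma_{Z_j+cY_l}).$$
Since $\sigma_{Z_{j-1}}=\operatorname{cav}w$ and $D_{j-1}$ is concave, (1) shows that (5) is preserved. At the end $D_0=0$, so $Z_0=\mathcal S(\sigma_X+u)$.

Each coefficient $c$ is a sum, over paths in the direct expression, of products of its coefficients. A path visits each gate at most once, so $c$ has polynomial length.

Finally suppose that $\sigma_X+u$ is concave. If $\sigma_{Z_j}-D_j=\sigma_X+u$, then in the third case $w=\sigma_X+u+D_{j-1}$ is concave. The intersection is therefore flush and the equality persists at $j-1$. ∎

Taking $X=[0]$ gives the following. Its last assertion holds because $\max(a,b)=a+b-\min(a,b)$.

**Corollary 2** *The concave envelope of a network with $s$ gates is the Bayes risk of a basic expression with $O(s)$ gates. If the network is concave, the expression is flush. Conversely, the Bayes risk of a flush expression with $s$ gates is a concave network with $O(s)$ gates.*

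## 5. Losses Computable in Polynomial Time

A network that merely approximates a Bayes risk need not be concave, and its gradient need not be a proper loss. The next result says that exact properness costs only a polynomial factor.

**Theorem 3** *For a family $(S_n)$ of $[0,1]$-valued losses, the following are equivalent.*

1. *For all $n$ and $\varepsilon\in(0,1)$, $S_n$ is $\varepsilon$-close to a flush expression of length $\mathrm{poly}(n,1/\varepsilon)$.*
2. *For all $n$ and $\varepsilon\in(0,1)$, $S_n$ has a table of accuracy $\varepsilon$ computed by a Boolean circuit of size $\mathrm{poly}(n,1/\varepsilon)$.*

The proof is in Appendix B. It approximates the Bayes risk to third order on small cubes and glues the approximations together. Gluing spoils concavity only by the approximation error divided by the squared width of a seam, so a small correction repairs it.

## 6. Losses Computable in Polynomial Space

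We say that a family $(S_n)$ *is computable in polynomial space* if, for all $n$ and $m$, $S_n$ has a table $f$ of accuracy $2^{-m}$ with these properties:

- $N$ and the entries of $f$ have $\mathrm{poly}(n,m)$ digits.
- One fixed Turing machine computes $f(z)$ in space $\mathrm{poly}(n,m)$, given $z$ and an advice string of length $\mathrm{poly}(n,m)$ that depends only on $n$ and $m$.

The losses may be unbounded, and the family may consist of a single loss.

**Theorem 4** *For a family $(S_n)$ of losses, the following are equivalent.*

1. *For all $n$ and $m$, $S_n$ is $2^{-m}$-close to a basic expression of length $\mathrm{poly}(n,m)$.*
2. *The same holds with arbitrary expressions.*
3. *The family is computable in polynomial space.*

Condition 3 holds for the log, Brier and boosting losses. It also holds for every structured prediction problem whose loss vectors have polynomial length and can be recognised in polynomial space.

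The construction passes through an intermediate language in which functions need not be concave. A *circuit function* on $G_N$ is one whose fixed-point value is computed from the digits of $z$ by a given Boolean circuit. A *grid program* is a list of functions on $G_N$. Each is a circuit function or has one of the forms
$$\alpha f+\beta g\quad(\alpha,\beta\ge0\text{ rational}),\qquad\min(f,g),\qquad\max(f,g),\qquad\operatorname{cav}_Nf,$$
where $f$ and $g$ occur earlier. Its length includes the circuits and is taken to be at least $n\log_2(N+1)$.

The following three propositions are proved in Appendix B.

**Proposition 5** *If a grid program of length $s$ computes $f$, then $\mathcal S_N(f)$ equals a basic expression of length $\mathrm{poly}(s)$.*

Concave envelopes let a grid program move information between neighbouring points. This is enough to eliminate quantifiers.

**Proposition 6** *Let $f:G_{N_0}\to2^{-b}\mathbb Z\cap[-2^b,2^b)$. Suppose each binary digit of $f(q)+2^b$ is given by a prenex quantified Boolean formula of length at most $s$, whose free variables are the digits of $q$. Then $\mathcal S_{N_0}(f)$ equals a basic expression of length $\mathrm{poly}(n,\log N_0,b,s)$.*

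**Proposition 7** *An expression of length $s$ has a table of accuracy $2^{-m}$ whose grid size and entries have $\mathrm{poly}(s,m)$ digits, and which is computable from the expression in space $\mathrm{poly}(s,m)$.*

**Proof (Theorem 4)** Clearly 1 implies 2. Proposition 7 shows that 2 implies 3, with the expression serving as advice.

Assume 3, and let $f$ be the table of accuracy $\varepsilon=2^{-m}$ on $G_N$. By the construction of Stockmeyer and Meyer (1973), any bit computed in polynomial space is given by a prenex quantified formula of polynomial length in the input bits. Fix the advice in these formulas. Proposition 6 then makes $X:=\mathcal S_N(f)$ a basic expression of polynomial length.

It remains to show that $X$ is $\varepsilon$-close to $S_n$. By (2), (3) and concavity, $\sigma_X\le\sigma_{S_n}+\varepsilon$. For the other direction, fix $p\in\Delta^n$. The polytope
$$\Big\{y:\lfloor Np_i\rfloor\le y_i\le\lfloor Np_i\rfloor+1\ \ \forall i,\ \ \sum_iy_i=N\Big\}$$
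contains $Np$ and has integer vertices. So $Np$ is an average of points $z\in G_N$ with $\|z-Np\|_\infty\le1$. Now (2) and (3) give $\sigma_X(p)\ge\sigma_{S_n}(p)-\varepsilon$. ∎

Applying the same argument to a single expression shows that the whole algebra collapses to three operations.

**Corollary 8** *Every expression of length $s$ is $2^{-m}$-close to a basic expression of length $\mathrm{poly}(s,m)$.*

More generally, no enlargement of the algebra can describe more losses at polynomial length, as long as its Bayes risks remain computable in polynomial space.

## 7. Conclusions

The search for a rich family of operations on losses can stop at three. Sum, hull and intersection describe succinctly every loss computable in polynomial space, and no others. Their pointwise fragment captures the $[0,1]$-valued losses computable in polynomial time. The inverse sums, which enter the theory as the polars of the direct sums, are essential to both statements, as Appendix A shows.

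The results have limits. The constants in our expressions have polynomially many digits but may be exponentially large. Flushness is guaranteed by our construction, but we give no efficient test for it. General expressions can be as hard to evaluate as any polynomial space computation.

We do not know whether Theorem 3 holds with $\log(1/\varepsilon)$ in place of $1/\varepsilon$. It would also be interesting to know what can be built from atoms in $[0,1]^n$ when sums are restricted to averages.

## Appendix A. The Matching Loss

Let the classes be the $n=\binom k2$ edges of the complete graph on $k$ vertices. A prediction is a matching. It costs $0$ if it contains the true edge and $1$ otherwise. The superprediction set is $S=\mathbf 1-P+\mathbb R^n_+$, where $P$ is the matching polytope.

The Bayes risk is computable in polynomial time (Edmonds, 1965). By Theorem 3, $S$ is $k^{-2}$-close to a flush expression of length $\mathrm{poly}(k)$. Any such expression must nest its intersections deeply. The case $d=0$ of the following argument is due to Hertrich and Loho (2024).

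**Proposition 9** *Let $X$ be a basic expression of length $s\ge n$, with at most $d$ intersections on any path. Then $X$ is a projection of a polyhedron with at most $(5s)^{d+1}$ inequalities. If $X$ is $k^{-2}$-close to the matching loss, then $(d+1)\log s=\Omega(k)$.*

**Proof** For a gate $Y$ let $H(Y):=\{(p,t):p\ge0,\ t\le\sigma_Y(p)\}$. The formula for the Bayes risk of an intersection says that $H(A\cap B)=H(A)+H(B)$.

Let $L_d$ be the number of inequalities needed to describe $H(Y)$ for gates of nesting depth at most $d$, allowing extra variables and equations. Put $L_{-1}=0$. Such a gate is a direct expression in atoms and in intersections of gates of depth at most $d-1$. Use one vector $p\ge0$ and one variable $t$ per gate, with the constraints
$$t\le\langle c,p\rangle,\qquad t\le\alpha t'+\beta t'',\qquad t\le\min(t',t''),\qquad (p,t)\in H(A)+H(B)$$
for the four kinds of gate. This gives $L_d\le n+2s+2sL_{d-1}$, and so $L_d\le(5s)^{d+1}$.

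A point $x$ lies in $X$ exactly when $\langle p,x\rangle\ge t$ on $H(X)$. By Farkas' lemma this is a system of linear equations in $x$ and a vector of multipliers, of which $L_d$ must be nonnegative. This proves the first assertion.

Now let $\varepsilon=k^{-2}$ and $Q:=((1+\varepsilon)\mathbf 1-X)\cap\mathbb R^n_+$. Closeness gives $P\subset Q\subset P+2\varepsilon\mathbf 1-\mathbb R^n_+$. The complete graph is a union of at most $k$ matchings, so $\mathbf 1/k\in P$. Since $P$ is down-closed in $\mathbb R^n_+$, it follows that $P\subset Q\subset(1+2/k)P$.

Every polytope between $P$ and $(1+\delta)P$ needs $2^{\Omega(\min(k,1/\delta))}$ inequalities in any extended formulation (Rothvoß, 2017, Corollary 4.2; see also Braun and Pokutta, 2015). Hence $(5s)^{d+1}+n\ge2^{\Omega(k)}$. ∎

## Appendix B. Proofs

**Proof (Theorem 3)** Write $\sigma=\sigma_{S_n}$. It is $1$-Lipschitz for $\|\cdot\|_1$ on $\mathbb R^n_+$. If 1 holds, take a flush expression of accuracy $\varepsilon/3$, evaluate it on a grid with $N=\lceil3n/\varepsilon\rceil$, and round. This gives 2.

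Assume 2. By Corollary 2 it suffices to build a concave network within $\varepsilon$ of $\sigma$ on $\Delta^n$. Below, "polynomial" means polynomial in $n$ and $1/\varepsilon$.

*Smoothing.* Let $\eta=\varepsilon/(8n)$, let $U_1,U_2,U_3$ be independent and uniform on $[0,1]^n$, and put
$$F(p):=\mathbb E\,\sigma\big(p+\eta(\mathbf 1+U_1+U_2+U_3)\big),\qquad p\in[-\eta,2]^n.$$
Then $F$ is concave and within $\varepsilon/2$ of $\sigma$ on $\Delta^n$. Each averaging supplies one continuous derivative, at the cost of a factor $2/\eta$ in the supremum norm. So the partial derivatives of $F$ up to order three are polynomially bounded.

*Local models.* Let $1/w$ be a polynomially bounded integer, chosen below, such that $\rho:=6(n+1)w\le\eta$. For $k=0,\dots,n$ let $W_k:=6kw+\rho\mathbb Z$ and $d_k(t):=\operatorname{dist}(t,W_k)$. The walls $\{p_i\in W_k\}$ cut space into cubes of side $\rho$. We consider the cubes that meet $[0,1]^n$.

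Using the tables for $\sigma$, we can estimate $F$ to any inverse polynomial accuracy by sampling. Finite differences then estimate its gradient and Hessian. There are only $2^{\mathrm{poly}}$ cube centres. By Hoeffding's inequality and a union bound, one sample of polynomial size works for all of them, and it can be built into a circuit (Adleman, 1978).

The Hessian is negative semidefinite. After subtracting a small multiple of the identity from its estimate, we can compute an approximate Cholesky factor of the negative of the result. By Taylor's theorem, a polynomial size circuit therefore maps each cube to polynomially bounded coefficients $a,g,b_1,\dots,b_n$ such that, on that cube,
$$\Big|F(p)-\Big(a+\langle g,p\rangle-\sum_j\langle b_j,p\rangle^2\Big)\Big|\le K\rho^3.$$
Here $K$ is polynomial and does not depend on $w$. Replace the square by its piecewise linear interpolant on a uniform mesh with polynomially many points. We obtain a concave piecewise linear *model* within $\tau:=2K\rho^3$ of $F$ on the cube.

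For each $k$ there is a network $v_k$ of polynomial length that equals the model of the cube containing $p$, whenever $p\in[0,1]^n$ and all $d_k(p_i)\ge w$. To see this, note that for $t\in W_k$ the ramp $\min(1,\max(0,(p_i-t)/w))$ is then the exact indicator of $p_i>t$. Feed these indicators to the circuit. Each output bit $\beta$ can be multiplied by a coordinate using $\beta p_i=\min(\beta,p_i)$, and the remaining operations are fixed piecewise linear maps.

*Gluing.* Choose an integer $M$ of polynomial length with $|v_k-F|\le M$ on $[0,1]^n$ for all $k$. Put
$$u_k:=v_k+\frac{3\tau}{w}\sum_i\big(3w-d_k(p_i)\big)_++\frac Mw\sum_i\big(2w-d_k(p_i)\big)_+,\qquad u:=\min_ku_k.$$
The following hold on $[0,1]^n$.

- If some $d_k(p_i)\le2w$, then $u_k\ge F+2\tau$. The first sum suffices when all these distances are at least $w$. Otherwise the second sum cancels the error of $v_k$.
- If all $d_k(p_i)>2w$, then $u_k\ge F-\tau$.
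- Some $k$ has all $d_k(p_i)\ge3w$, because each of the $n$ coordinates excludes at most one of the $n+1$ values of $k$. For that $k$, $u_k\le F+\tau$.

Thus $|u-F|\le\tau$. Moreover, near any point $p$ the minimum involves only those $k$ for which all $d_k(p_i)>2w$. Near $p$, each such $u_k$ is a concave model plus the first sum. That sum is piecewise linear in each coordinate, with slope jumps of $3\tau/w$ at multiples of $w$. Hence, with
$$V(p):=\frac{3\tau}{w}\sum_i\sum_{j=1}^{1/w}(p_i-jw)_+,$$
the function $u-V$ is locally a minimum of concave functions. It is therefore concave on $[0,1]^n$.

On $\Delta^n$ we have $0\le V\le3\tau/w^2$, so
$$|u-V-\sigma|\le\varepsilon/2+4\tau/w^2=\varepsilon/2+8K\big(6(n+1)\big)^3w.$$
An inverse polynomial $w$ makes this at most $\varepsilon$. ∎

**Proof (Proposition 5)** Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(s)}$. Lipschitz constants refer to $\|\cdot\|_1$ on $\Delta^n$. A network of polynomial length has a moderate Lipschitz constant. We begin with three observations.

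(a) *Every circuit function agrees, at the points $z/N$, with a network of polynomial length.* The leading bit of an integer $t\in[0,2^{k+1})$ is $\min(1,\max(0,t-2^k+1))$. Subtract its contribution and repeat to extract the digits of each $Np_i$, then simulate the circuit.

(b) *If $|g|\le B$, then $\sigma_{\mathcal S_N(g)}$ is $2NB$-Lipschitz.* The constraints at the vertices of the simplex force $x\ge-B\mathbf 1$. Truncating the coordinates of $x$ at $2NB$ preserves every constraint, because a constraint involving a truncated coordinate has $\langle z,x\rangle\ge2NB-NB$. So the infimum defining the Bayes risk may be taken over $\|x\|_\infty\le2NB$.

(c) *The function $d(p):=2\sum_i\operatorname{dist}(Np_i,\mathbb Z)$ is a network of polynomial length. It vanishes on $G_N/N$ and is at least the distance from $p$ to $G_N/N$.* For $t\in[0,2^k]$, the successive folds $t\mapsto\min(t,2^j-t)$, $j=k,\dots,0$, produce $\operatorname{dist}(t,\mathbb Z)$; compare Telgarsky (2016). If $d(p)\ge2$, the distance bound is trivial. Otherwise, rounding each $Np_i$ changes their sum by less than $1$, and so gives a point of $G_N$ within $d(p)/2$ of $Np$.

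Now let $X$ be an expression whose Bayes risk has moderate size and Lipschitz constant. Let $v$ be a circuit function, extended to a network by (a). We claim that
$$T(X,v):=\mathcal S_N\big(z\mapsto\sigma_X(z/N)+v(z)\big)$$
is obtained from $X$ by basic gates of polynomial total length.

Put $u=\sigma_X+v$ and $h=\sigma_{T(X,v)}$. By (b), there is a moderate integer $L$ at least the sum of their Lipschitz constants. If $p^*$ is a grid point nearest to $p$, then
$$u(p)-Ld(p)\le u(p^*)-\operatorname{Lip}(h)\,\|p-p^*\|_1\le h(p^*)-\operatorname{Lip}(h)\,\|p-p^*\|_1\le h(p).$$
So $T(X,v)\subset\mathcal S(u-Ld)$. The reverse inclusion holds because $d$ vanishes on the grid. Proposition 1, applied to the network $v-Ld$, proves the claim.

Every function in the grid program is bounded by a moderate integer $R$, since only linear combinations can increase the supremum norm. Let $C(z):=-2R\|z\|_2^2$, a circuit function. If $|f|\le R$ and $z\in G_N$, the function
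$$y\mapsto C(y)+2R\|y-z\|_2^2+f(z)$$
is affine, dominates $C+f$ on $G_N$, and equals it at $z$. Hence the Bayes risk of $X_f:=\mathcal S_N(C+f)$ equals $C+f$ on the grid.

We can now follow the program step by step:
$$\begin{aligned}
X_f&=T([0],\,C+f)\quad\text{for a circuit function }f,\\
X_{\alpha f+\beta g}&=T\big(\alpha X_f+\beta X_g,\,(1-\alpha-\beta)C\big),\\
X_{\min(f,g)}&=T(X_f\vee X_g,\,0),\\
X_{\max(f,g)}&=X_f\cap X_g,\\
X_{\operatorname{cav}_Nf}&=T\big(T(X_f,-C),\,C\big).
\end{aligned}$$
In the second line, the rational multiple of $C$ is taken in the network. For the last function of the program, $\mathcal S_N(f)=T(X_f,-C)$.

By (b), every first argument of $T$ has size and Lipschitz constant below a single moderate bound. Each step therefore adds polynomial length. ∎

**Proof (Proposition 6)** All norms here are Euclidean. Pad the formulas so that each has the same number $r\ge1$ of quantifiers. Consider one of them,
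$$\varphi(q)=Q_1\xi_1\cdots Q_r\xi_r\ \psi(q,\xi),\qquad\xi_i\in\{-1,1\}.$$

*A tree of points.* Let $D=4^{r+1}$, $N=DN_0$ and $a_i=4^{r-i}$. If $q\in G_{N_0}$ is not a vertex of the simplex, let $e(q)=e_k-e_l$, where $k<l$ index its first two positive coordinates. For $0\le j\le r$, let $F_j$ consist of the points
$$Dq+\Big(\sum_{i\le j}\xi_ia_i\Big)e(q)$$
as $q$ ranges over non-vertices and $\xi_1,\dots,\xi_j$ over signs. Since $\sum_ia_i<D/12$, these points lie in $G_N$. From such a point one recovers $q$ by rounding and then the signs one at a time. So the indicator $1_{F_j}$ is a circuit function of polynomial size.

A point $z\in F_{j-1}$ has two children $z\pm a\in F_j$, where $a=a_je(q)$. Every other $y\in F_j$ satisfies
$$\|y-z\|\ge2\|a\|.\tag{6}$$
Indeed, if $y$ belongs to a different $q$, the distance is at least $\sqrt2(D-D/6)$. Otherwise its signs first differ from those of $z$ at some $i<j$, and the distance is at least $\sqrt2\,(2a_i-2\sum_{l>i}a_l)\ge\frac43\sqrt2\,a_i$.

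*Eliminating a quantifier.* On $F_j$ let $\varphi_j$ be the truth value of $Q_{j+1}\xi_{j+1}\cdots Q_r\xi_r\,\psi$, and elsewhere let it be $0$. Then $\varphi_r$ is a circuit function. Given $\varphi_j$, define
$$g(y):=\varphi_j(y)-\|y\|^2-N^2\big(1-1_{F_j}(y)\big),\qquad h(y):=\operatorname{cav}_Ng(y)+\|y\|^2+2a_j^2.$$
Fix $z\in F_{j-1}$ and put $\varphi_\pm=\varphi_j(z\pm a)$. We claim that
$$h(z)=(\varphi_++\varphi_-)/2.\tag{7}$$
Since $\|a\|^2=2a_j^2$, splitting $z$ equally between its children in (2) gives "$\ge$". For "$\le$", consider the affine function
$$A(y):=\|y-z\|^2-\|y\|^2-\|a\|^2+\frac{\varphi_++\varphi_-}2+\frac{\varphi_+-\varphi_-}{2}\,\frac{\langle y-z,a\rangle}{\|a\|^2}.$$
It agrees with $g$ at $z\pm a$. Writing $t=\|y-z\|/\|a\|$, we have
$$A(y)+\|y\|^2\ge(t^2-1)\|a\|^2-t/2.$$
At the other points of $F_j$ the right side is at least $1$, by (6) and $\|a\|^2\ge2$. At every point it is at least $-\|a\|^2-1\ge-N^2$. So $A\ge g$ on $G_N$, and $\operatorname{cav}_Ng(z)\le A(z)$. This proves (7).

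Put $\theta=0$ if $Q_j=\exists$ and $\theta=1$ if $Q_j=\forall$. By (7),
$$\varphi_{j-1}=\min\big(1_{F_{j-1}},\ \max(0,\,2h-\theta)\big)$$
on all of $G_N$. Hence a grid program of polynomial length computes $\varphi_0$. This function equals $\varphi(q)$ at $Dq$ for each non-vertex $q$, and is $0$ elsewhere.

*Assembling the digits.* Do this for every digit and take the weighted sum. Add a circuit function supplying the $n$ values of $f+2^b$ at the vertices, and subtract $2^b$. The resulting grid program computes a function $f'$ with $f'(Dq)=f(q)$ for all $q\in G_{N_0}$, and $f'=-2^b$ elsewhere.

The constraints at these other points are redundant, because the vertex constraints already force $x\ge-2^b\mathbf 1$. So $\mathcal S_N(f')=\mathcal S_{N_0}(f)$, and Proposition 5 completes the proof. ∎

**Proof (Proposition 7)** Every gate has the form $K+\mathbb R^n_+$ for a compact set $K$, defined recursively. For an atom $[c]$ take $K=\{c\}$. For a direct or inverse sum, take the image of $\Lambda\times K_A\times K_B$ under
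$$(\lambda,x,y)\mapsto\lambda_1x+\lambda_2y\qquad\text{or}\qquad(\lambda,x,y)\mapsto\max(\lambda_1x,\lambda_2y),$$
respectively, where the maximum is taken coordinatewise. All coordinates that occur are at most $2^{O(s^2)}$ in absolute value.

Fix a dyadic mesh $\delta\le1$. Define finite sets $\tilde K$ by the same recursion, replacing $\Lambda$ by the mesh points within $\delta$ of it and rounding every result to the mesh. Each gate multiplies the Hausdorff error, in the maximum norm, by at most $2^{O(s)}$ and adds at most $2^{O(s^2)}\delta$. The final error is thus $2^{O(s^2)}\delta$. It is below $2^{-m-2}$ for a mesh with $\log(1/\delta)=O(s^2+m)$.

To decide whether a mesh point lies in $\tilde K$, enumerate all mesh triples $(\lambda,x,y)$ in the bounding box and test $x$ and $y$ recursively, reusing the space. The recursion has depth at most $s$, and each level stores $\mathrm{poly}(s,m)$ bits. One more enumeration computes $\min_{x\in\tilde K}\langle z/N,x\rangle$.

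Finally, the Bayes risk is $2^{O(s^2)}$-Lipschitz. Rounding this minimum therefore gives a table of accuracy $2^{-m}$ on a grid with $\log N=O(s^2+m)$. ∎
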